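# Instance-Optimal Prediction Intervals via Conformal Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu et al. (in press) show that the width of debiased conformal threshold ridge regression approaches the oracle width at rate $n^{-\eta}$, in a linear model with restrictions on the design and the signal. We replace this rate by a comparison with the best excess width achievable on the problem at hand. One conformal procedure competes, with leading constant arbitrarily close to one, against every predictor of bounded width that treats the covariates symmetrically, including predictors tailored to the true distribution. For signals of size $R$ the remainder is $(R/n)^{2/3}$ up to logarithms, and we prove a matching lower bound. The comparison holds at every coefficient vector for exchangeable covariates, and at nearly all orderings of the coefficients for general covariates. The signal may be dense, the link function unknown, and the smooth unimodal error density skewed and heavy-tailed. The procedure keeps finite-sample coverage and the rate $n^{-\eta}$. We do not claim that it is computationally efficient.

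**Key words and phrases:** Compound decision, Conditional coverage, Conformal prediction, High-dimensional regression, Oracle inequality, Shortest interval.

## 1. Introduction

A prediction interval supports a decision only if it is both reliable and short. Conformal prediction (CP) secures reliability for any underlying predictor (Vovk et al., 2005). The length depends on that predictor, and in high dimensions no standard choice suits every signal, design and error law.

Efficiency results for CP fall into three groups. The first bounds or expands the width obtained from a given estimator (Lei et al., 2018; Das et al., 2026). It includes our starting point, the debiased conformal threshold ridge regression (DeCThRR) of Wu et al. (in press). The second selects the shortest interval from a class of limited complexity (Liang et al., 2024; Le Bars and Humbert, 2025; Yang and Kuchibhotla, 2025). The third finds minimax rates over a specified model (Ohn, 2026; Zhang et al., 2026). These results leave open whether an entirely different algorithm would give a shorter interval for the distribution actually faced.

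Compound decision theory asks the corresponding question for point estimation, using the best permutation-equivariant rule as the benchmark (Robbins, 1951; Greenshtein and Ritov, 2009). For discrete distributions the optimal regret is $n^{-2/3}$ up to logarithms (Orlitsky and Suresh, 2015; Han et al., 2025). Hierarchical priors attain small regret in sequence models (Cannella et al., 2026; Ignatiadis and Kankanala, 2026). In linear regression, Fan et al. (2023, 2026) study empirical Bayes estimation of the coefficients and their prior. We borrow the benchmark and the use of a hierarchical prior from this literature. Our problem differs in that the width is a quantile of an out-of-sample error, the associated loss is nonconvex, and the likelihood is unknown.

We propose conformal mixture regression (CMR). Let $\Delta(\mu)$ be the amount by which the exactly calibrated interval around a predictor $\mu$ exceeds the oracle width. When the sample is split in fixed proportions, our main theorem gives, with high probability,
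$$
\Delta(\widehat\mu)\le(1+\tau)\Delta(\mu)+C_\tau (R/n)^{2/3}\log^3(np). \tag{1.1}
$$
Here $\widehat\mu$ is the CMR predictor, $\tau>0$ is arbitrary, and $\mu$ is any competitor of bounded width in the sense of Section 2.3. No restriction is placed on the complexity of $\mu$. The oracle is the shortest interval even when the errors are asymmetric, a case that Wu et al. (in press) leave open. To our knowledge, no such inequality was previously available for prediction intervals.

Section 2 fixes notation and the benchmark. Section 3 presents the method and its guarantees, Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Preliminaries

We recall split CP and DeCThRR, and then describe the competitors against which efficiency is measured.

### 2.1 Conformal Prediction

Fix $\alpha\in(0,1)$. For a predictor $\mu:\mathbb R^p\to\mathbb R$ and a set $D$ of $m\ge1/\alpha$ observations, let $\widehat w_D(\mu)$ be twice the $\lceil(1-\alpha)(m+1)\rceil$-th smallest residual $|Y_i-\mu(X_i)|$ in $D$.

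**Proposition 1** (Vovk et al., 2005; Lei et al., 2018). *If the observations and the test pair are exchangeable and $\mu$ is fitted without using $D$, then $\mathbb P\{|Y_{\rm new}-\mu(X_{\rm new})|\le \widehat w_D(\mu)/2\}\ge1-\alpha$.*

### 2.2 Threshold Ridge Regression

Let $\mathbf X=\mathbf{P\Lambda Q}^\top$ be the thin singular value decomposition of the training design. Let $\widetilde\theta$ be the hard-thresholded ridge estimator with penalty $h_n$ (Shao and Deng, 2012). DeCThRR applies split CP to
$$
\mu_{\rm De}(x)=x^\top\{\mathbf I+h_n\mathbf Q(\mathbf\Lambda^2+h_n\mathbf I)^{-1}\mathbf Q^\top\}\widetilde\theta ,
$$
which uses a bias correction of the kind studied by Zhang and Politis (2022). We take its tuning parameters to be deterministic or chosen by cross-validation. Under a linear model and regularity conditions, Theorem 3 of Wu et al. (in press) states that
$$
\mathrm{Width}(\widehat C_{\rm De})-2q_{1-\alpha}=O_p(n^{-\eta}). \tag{2.1}
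$$
Here $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of the absolute error, and $n^\eta$ is the order of the smallest positive singular value of $\mathbf X$.

### 2.3 Benchmarks in High-Dimensional Settings

We work in the model
$$
Y=G(X^\top\beta)+\epsilon, \tag{2.2}
$$
where the link $G$ and the error density $f$ are unknown. The linear model has $G(z)=z$. The density $f$ is fixed, while $p$, $\beta$, $G$ and the law of $X$ may vary with $n$.

Let $[z_-,z_+]$ be a shortest interval containing $\epsilon$ with probability $1-\alpha$. Denote its length by $\ell^*$ and its midpoint by $d^*$. The oracle band is $C^*(x)=G(x^\top\beta)+[z_-,z_+]$. For symmetric unimodal errors, $\ell^*=2q_{1-\alpha}$.

Holding $\mu$ and $\beta$ fixed and drawing a fresh pair $(X,Y)$, define
$$
F_\mu(w)=\mathbb P\{|Y-\mu(X)|\le w/2\},\qquad W(\mu)=\min\{w:F_\mu(w)\ge1-\alpha\},\qquad \Delta(\mu)=W(\mu)-\ell^* .
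$$
When $\epsilon$ is independent of $X$, we have $\Delta(\mu)\ge0$.

A *competitor* is a possibly randomized rule that produces a predictor $\mu$ from a training set of size $n$. It may be designed with knowledge of $f$, $G$, the law of $X$ and the unordered entries of $\beta$. Some restriction is needed to exclude the rule that simply outputs the oracle center, and we allow either of the following.

**(I)** The vector $\beta$ is deterministic, the coordinates of $X$ are exchangeable, and the competitor is *equivariant*. This means that applying a coordinate permutation $\pi$ to all training covariates changes $\mu$ into $\mu\circ\pi^{-1}$, in distribution if the rule is randomized.

**(II)** The law of $X$ and the competitor are arbitrary, and $\beta$ is random with exchangeable coordinates. For example, $\beta$ may be a uniformly random rearrangement of a fixed vector.

DeCThRR, the Lasso and best subset selection are equivariant. So are the usual random forests and multilayer perceptrons.

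## 3. Conformal Mixture Regression

CMR forms predictive densities from one fixed prior, turns them into candidate centers, and chooses among these and $\mu_{\rm De}$ by validation. We never assume that the data come from the prior.

### 3.1 CMR

Put $L=\log(np)$ and $J=\lceil L^2\rceil$, and let $\mathcal T=\{j2^{-J}:j\in\mathbb Z,\ |j|\le4^J\}$. The prior $\Pi$ has three independent components. Each starts by drawing its own integer $k\ge1$ with probability $2^{-k}$.

- *Coefficients $b$.* Draw $k$ values uniformly from $\mathcal T$. Draw their multiplicities uniformly from the nonnegative integer $k$-tuples with sum $p$. Arrange the resulting $p$ numbers in uniformly random order.
- *Link $s$.* Set $s=\sum_{j\le k}c_j\mathbf 1_{[u_j,v_j)}$, with all $c_j,u_j,v_j$ independent and uniform on $\mathcal T$.
- *Error density $g$.* Draw another such step function $s'$, and take $g(z)\propto|s'(z)|+\{n(1+z^2)\}^{-1}$.

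The predictive density based on the first $t-1$ observations is
$$
q_t(y\mid x)=\frac{\mathbb E_\Pi\big[g(y-s(x^\top b))\prod_{i<t}g(Y_i-s(X_i^\top b))\big]}{\mathbb E_\Pi\big[\prod_{i<t}g(Y_i-s(X_i^\top b))\big]} .
$$
For $w>0$ and $h\ge0$, let $\phi_{w,h}(z)=\mathbb P(|z-hU|\le w/2)$, where $U$ is uniform on $[-1,1]$. Let $\mu_{t,w,h}(x)$ be the smallest maximizer of
$$
u\longmapsto\int\phi_{w,h}(y-u)\,q_t(y\mid x)\,dy. \tag{3.1}
$$
It exists because (3.1) is positive, continuous and vanishes at infinity.

**Algorithm 1 (CMR).**

*Input:* A level $\alpha$ and $n+4m$ observations, where $1/\alpha\le m\le n$.

1. Split the data in order into $D_{\rm train}$ of size $n$ and $D_1,D_2,D_3,D_{\rm cal}$ of size $m$ each.
2. Fit $\mu_{\rm De}$ on $D_{\rm train}$.
3. From $D_{\rm train}\cup D_1$, form the library
$$\mathcal M=\{\mu_{t,w,h}+d:\ n<t\le n+m,\ \ w,h,d\in\mathcal T,\ w>0,\ h\ge0\}.$$
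4. Let $\bar\mu$ minimize $\widehat w_{D_2}$ over $\mathcal M$, and let $\widehat\mu$ minimize $\widehat w_{D_3}$ over $\{\bar\mu,\mu_{\rm De}\}$. Break ties by a fixed ordering of the indices.

*Return:* The interval $\widehat C(x)$ with center $\widehat\mu(x)$ and width $\widehat w_{D_{\rm cal}}(\widehat\mu)$.

Selecting by a validation quantile and then recalibrating is the device of Yang and Kuchibhotla (2025).

### 3.2 Theoretical Properties

Since $\widehat\mu$ does not use $D_{\rm cal}$, Proposition 1 gives validity without any model.

**Theorem 1.** *If the observations and the test pair are exchangeable, then $\mathbb P\{Y_{\rm new}\in\widehat C(X_{\rm new})\}\ge1-\alpha$.*

The efficiency results use the following assumptions, in which $\Sigma=\mathbb E(XX^\top)$.

**C1** Given $\beta$, the pairs are i.i.d. from (2.2), and $X$, $\epsilon$ and $\beta$ are independent. The density $f$ is bounded by $\bar f$ and unimodal, meaning that every set $\{f\ge l\}$ is an interval.

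**C2** For some $\kappa>0$, $\mathbb E|\epsilon|^\kappa<\infty$. The link is $B$-Lipschitz with $|G(0)|\le B$, and $\max_j\Sigma_{jj}\le B$. For some $R\in[1,n]$, we have $\|\beta\|_2^2\le R^2$ and $\beta^\top\Sigma\beta\le R^2$.

**C3** The function $\sqrt f$ is absolutely continuous with square-integrable derivative. Also, $f$ is continuously differentiable near $z_-$ and $z_+$, with $f'(z_-)>0>f'(z_+)$.

The error condition in C1 is implied by Assumptions A2 and A3 of Wu et al. (in press). Assumption C2 imposes no sparsity, minimum signal strength or lower bound on singular values. Gaussian, Laplace, Cauchy and lognormal errors satisfy all three assumptions.

Let $\ell_f\in(\ell^*,\infty]$ be the length of $\{f>0\}$, and fix $w_0\in(\ell^*,\ell_f)$. We first show that CMR retains the guarantee of DeCThRR.

**Theorem 2.** *Assume C1 and $m\to\infty$. Let $\widehat C_{\rm De}$ be trained on $D_{\rm train}$ and calibrated on the remaining data. If $\mathbb P\{\mathrm{Width}(\widehat C_{\rm De})\le w_0\}\to1$, then*
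$$
\ell^*-O_p(m^{-1/2})\le \mathrm{Width}(\widehat C)\le \mathrm{Width}(\widehat C_{\rm De})+O_p(m^{-1/2}).
$$

For symmetric unimodal errors, $m\asymp n$ and $\eta\le1/2$, the rate (2.1) therefore holds for CMR whenever it holds for DeCThRR. The main theorem extends the comparison to all competitors. Define
$$
r_1=\frac{L^3(nR)^{1/2}}{m},\qquad r_2=\frac{L^3(nR^2)^{1/3}}{m}\le r_1 .
$$

**Theorem 3.** *Assume C1 and C2, and let $\mu$ be any competitor in setting (I) or (II). Fix $A\ge1$ and $\tau\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $(\alpha,f,B,A,\tau,w_0)$, such that each of the following holds with probability at least $1-n^{-A}$ when $n\ge n_0$.*

*(a) If $r_1\le c$, then $W(\mu)\le w_0$ implies $\Delta(\widehat\mu)\le\Delta(\mu)+C\sqrt{r_1}$. Under C3, $r_2$ may replace $r_1$.*

*(b) If C3 holds and $r_2\le c$, then $W(\mu)\le w_0$ implies*
$$
\Delta(\widehat\mu)\le(1+\tau)\Delta(\mu)+Cr_2. \tag{3.2}
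$$

*In either case, if $\mathbb P\{W(\mu)\le w_0\}\to1$, then $\mathrm{Width}(\widehat C)-\ell^*=\Delta(\widehat\mu)+O_p(m^{-1/2})$.*

To compare this with (2.1), let $m\asymp n$, let $p$ grow polynomially, and let $R\le n^a$ with $a<1/4$. Then $r_2=o(n^{-1/2})$. Letting $\tau$ decrease slowly in part (b) gives
$$
\mathrm{Width}(\widehat C)-\ell^*\le\{1+o(1)\}\Delta(\mu)+O_p(n^{-1/2}). \tag{3.3}
$$
The exponent $\eta$ has disappeared, and CMR matches any competitor's excess width in both rate and constant. The last term is the calibration fluctuation that every split conformal interval has here. The bound also applies when no method approaches the oracle width.

For general covariates, take a vector all of whose rearrangements satisfy C2. By setting (II) and Markov's inequality, each of (a) and (b) holds with probability at least $1-n^{-A/2}$ at all but a fraction $n^{-A/2}$ of those rearrangements.

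No method can improve the remainder in (3.2) by more than logarithmic factors when $m\asymp n$, even with a larger multiple of $\Delta(\mu)$.

**Theorem 4.** *Let $G(z)=z$, $X\sim N(0,\mathbf I_p)$ and $\epsilon\sim N(0,1)$. Suppose that $1\le R\le n/L$ and $1280\le(nR^2/L)^{1/3}\le p$. For every rule $\widetilde\mu$ based on $5n$ observations, there are a vector $\beta$ with $\|\beta\|_2\le R$ and an equivariant competitor $\mu$ such that*
$$
\mathbb P\{\Delta(\mu)=0\}\ge1-1/n,\qquad \mathbb P\{\Delta(\widetilde\mu)\ge c(R/n)^{2/3}L^{-1/3}\}\ge1/2,
$$
*where $c>0$ depends only on $\alpha$.*

At the level of rates, the comparison extends to prediction sets of any shape. For sparse signals, no symmetry is needed.

**Corollary 1.** *Assume C1–C3 and $r_2\to0$.*

*(a) In setting (I) or (II), suppose a competitor outputs measurable sets $C(x)$ with marginal coverage at least $1-\alpha$ and expected Lebesgue measure at most $\ell^*+\delta_n$, where $\delta_n\to0$. Then $\mathrm{Width}(\widehat C)-\ell^*=O_p(\delta_n+r_2+m^{-1/2})$.*

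*(b) Let the law of $X$ be arbitrary, and let $\beta$ be deterministic with at most $k$ nonzero entries, where $k\log p=o(m)$. Then $\mathrm{Width}(\widehat C)-\ell^*=O_p\{(k\log p)/m+r_2+m^{-1/2}\}$.*

Finally, Theorem 4 of Wu et al. (in press) gives asymptotic conditional coverage without a rate. Our width bounds supply one. Let $\mathrm{cov}(x)$ be the coverage of $\widehat C$ given the data, $\beta$ and $X_{\rm new}=x$, and let $\mathbb E_X$ average over the test covariate.

**Theorem 5.** *Assume C1, $m\to\infty$ and $\mathbb P\{W(\widehat\mu)\le w_0\}\to1$. Then*
$$
\mathbb E_X|\mathrm{cov}(X)-(1-\alpha)|\le2\bar f\,\Delta(\widehat\mu)+O_p(m^{-1/2}).
$$
*Under C3, also $\mathbb E_X\mathrm{Leb}\{\widehat C(X)\triangle C^*(X)\}\le C\Delta(\widehat\mu)^{1/2}+O_p(m^{-1/2})$.*

## 4. Examples

**Case 1: Dense Signal with $p>n$.** Consider the Gaussian linear model of Theorem 4 with $p=2n$, $m\asymp n$ and every $\beta_j\in\{\pm n^{-2/5}\}$. On average, half of $\|\beta\|_2^2=2n^{1/5}$ lies outside the row space that ridge regression estimates.

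Least squares over $\{\pm n^{-2/5}\}^p$ is an equivariant competitor. By (S.6) below, it misses $\beta$ with probability at most
$$
\sum_{j=1}^p\binom pj(1+jn^{-4/5})^{-n/2}\le\sum_{1\le j\le n^{9/10}}\big(2n\,2^{-n^{1/10}/2}\big)^j+4^n n^{-n/20}\to0 .
$$
The bound for $j\le n^{9/10}$ uses concavity of the logarithm. Hence (3.3) gives $\mathrm{Width}(\widehat C)-2q_{1-\alpha}=O_p(n^{-1/2})$, although no coefficient vanishes and CMR is not told that the coefficients take two values.

**Case 2: Nonlinear Model with a Small Holdout.** Assume C1 and C2 in setting (I), with $R$ bounded, $p$ polynomial in $n$ and $f>0$ everywhere. The link may be $G(z)=|z|$, and consistent estimation may be impossible.

By Chebyshev's inequality, the zero predictor has width at most some constant $w_0$. Take $m=\lceil n^{3/4}\rceil$, so that $r_1\to0$. Applying Theorem 3(a) to both $\mu$ and the zero predictor gives $\mathrm{Width}(\widehat C)\le W(\mu)+o_p(1)$. This holds for every equivariant competitor, even though the competitor is trained on a fraction $1-o(1)$ of the data.

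## 5. Conclusion

One conformal procedure can match the excess width of every competitor, up to a factor arbitrarily close to one and a remainder that is optimal up to logarithms. It adapts to the coefficients, the link and the shape of the errors together.

The result concerns statistical efficiency only. We know no polynomial-time implementation, whereas DeCThRR has a closed form. The sharp comparison at every fixed $\beta$ requires exchangeable covariates. We have not optimized the logarithmic factors, and we do not claim that the rates in Theorem 3(a) are sharp. Tractable approximations and heteroscedastic errors remain open.

## Supplementary Materials

Constants $c,C$ may change between lines and depend only on the quantities listed in Theorem 3. In Sections S2–S4, $n$ is large, so $2^J$ exceeds any fixed power of $np$. Note that $\log|\mathcal T|\le CL^2$.

### S1. Coverage Curves and the Proof of Theorem 2

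Write $\Gamma(w,d)=\mathbb P(|\epsilon-d|\le w/2)$ and $d_\mu=\mu(X)-G(X^\top\beta)$. Then $F_\mu(w)=\mathbb E_X\Gamma(w,d_\mu)$ is $\bar f$-Lipschitz in $w$. Minimality of $\ell^*$ gives $\max_d\Gamma(\ell^*,d)=\Gamma(\ell^*,d^*)=1-\alpha$.

The lemmas hold for every $w_0<\ell_f$. When we apply them repeatedly, we enlarge $w_0$ slightly each time.

**Lemma 1.** *Under C1 there are $C,\delta_0>0$ with the following property. If $\min\{w,W(\mu)\}\le w_0$ and $\delta=|F_\mu(w)-(1-\alpha)|\le\delta_0$, then $|w-W(\mu)|\le C\delta$.*

*Proof.* Choose $w_1\in(w_0,\ell_f)$ and $c_1>0$ such that $I=\{f\ge c_1\}$ is longer than $w_1$. Consider an interval of length $u\le w_1$ centered at $d$. If it meets $I$, one of its endpoints lies in $I$. Otherwise $f$ is monotone on it, so one endpoint has density at least $\Gamma(u,d)/w_1$. In both cases
$$
\tfrac12\{f(d-u/2)+f(d+u/2)\}\ge c\,\Gamma(u,d).
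$$
The left side is $\partial_u\Gamma$. Averaging over $d_\mu$ gives $F_\mu'\ge cF_\mu$ almost everywhere on $(0,w_1)$.

Take $\delta_0\le(1-\alpha)/2$. Then $F_\mu'\ge c(1-\alpha)/2$ between $\min\{w,W(\mu)\}$ and $w_1$. The function $F_\mu$ changes by exactly $\delta$ between $w$ and $W(\mu)$. For small $\delta_0$, both points must therefore lie below $w_1$ and within $C\delta$ of each other. ∎

If $\mu$ is fitted without $D$, then $F_\mu(\widehat w_D(\mu))$ is a uniform order statistic and equals $1-\alpha+O_p(|D|^{-1/2})$. Lemma 1 gives
$$
\widehat w_D(\mu)-W(\mu)=O_p(|D|^{-1/2})\quad\text{on the event }\min\{\widehat w_D(\mu),W(\mu)\}\le w_0. \tag{S.1}
$$

*Proof of Theorem 2.* By (S.1), $W(\mu_{\rm De})=\mathrm{Width}(\widehat C_{\rm De})+O_p(m^{-1/2})$. Apply (S.1) on $D_3$ to each of the two finalists. Since $\widehat w_{D_3}(\widehat\mu)\le\widehat w_{D_3}(\mu_{\rm De})$, we obtain $\ell^*\le W(\widehat\mu)\le W(\mu_{\rm De})+O_p(m^{-1/2})$. Now apply (S.1) on $D_{\rm cal}$. ∎

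Define the loss of coverage at the oracle width by
$$
\mathcal L(d)=1-\alpha-\Gamma(\ell^*,d^*+d),\qquad \mathcal R(\mu)=\mathbb E_X\mathcal L(d_\mu-d^*)=1-\alpha-F_\mu(\ell^*).
$$
The Lipschitz property gives $0\le\mathcal R(\mu)\le\bar f\Delta(\mu)$.

**Lemma 2.** *Assume C1 and C3, and fix $\tau>0$. Then $f(z_-)=f(z_+)=:\lambda>0$, and the following hold.*

*(i) $c\min(1,d^2)\le\mathcal L(d)\le C\min(1,d^2)$.*

*(ii) For all $\mu$ and $w\ge0$,*
$$|F_\mu(w)-(1-\alpha)+\mathcal R(\mu)-\lambda(w-\ell^*)|\le C|w-\ell^*|\{\mathcal R(\mu)^{1/2}+|w-\ell^*|\}.$$

*(iii) If $\min\{\Delta(\mu),\mathcal R(\mu)\}$ is below a constant depending on $\tau$, then $\lambda\Delta(\mu)/(1+\tau)\le\mathcal R(\mu)\le(1+\tau)\lambda\Delta(\mu)$.*

*(iv) There are positive dyadic rationals $w,h$ and a number $d^\circ$ such that $\Gamma^\circ(d)=\mathbb E\phi_{w,h}(\epsilon-d)$ satisfies*
$$
\mathcal L(d)/(1+\tau)\le\Gamma^\circ(d^\circ)-\Gamma^\circ(d^\circ+d)\le(1+\tau)\mathcal L(d)\quad\text{for all }d .
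$$

*Proof.* We have $\mathcal L'(d)=f(z_-+d)-f(z_++d)$. This vanishes at the minimizer $d=0$, so $f(z_-)=f(z_+)$. The common value is positive because $f'(z_-)>0$ and $f\ge0$. By C3 and unimodality, $\{f\ge\lambda\}=[z_-,z_+]$.

For $d>0$, unimodality gives $f(z_-+d)\ge\min\{\lambda,f(z_++d)\}=f(z_++d)$. Thus $\mathcal L$ is nondecreasing on $(0,\infty)$, and similarly nonincreasing on $(-\infty,0)$. Also, $\mathcal L''$ is continuous near zero, with $K=\mathcal L''(0)=f'(z_-)-f'(z_+)>0$. This proves (i).

The function $\partial_u\Gamma(u,d^*+d)$ is bounded. It equals $\lambda$ at $(u,d)=(\ell^*,0)$ and is Lipschitz near that point. Hence it differs from $\lambda$ by at most $C\{\min(1,|d|)+|u-\ell^*|\}$ everywhere. Integrating from $\ell^*$ to $w$, averaging over $X$ and using (i) with Jensen's inequality proves (ii).

For (iii), recall that $\mathcal R\le\bar f\Delta$. Lemma 1 at $w=\ell^*$ gives $\Delta\le C\mathcal R$ when $\mathcal R$ is small. So both are small if either is. Part (ii) at $w=W(\mu)$ then gives $|\mathcal R-\lambda\Delta|\le C\Delta(\mathcal R^{1/2}+\Delta)$, which proves (iii).

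For (iv), let $(w,h)\to(\ell^*,0)$. Then $\Gamma^\circ(d)=\mathbb E\Gamma(w,d+hU)$ converges uniformly to $\Gamma(\ell^*,d)$. By (i), any maximizer $d^\circ$ of $\Gamma^\circ$ tends to $d^*$. Given $\tau'\in(0,1)$, choose $\delta>0$ so that, for $(w,h)$ close enough to the limit, both functions have second derivative in $[-K(1+\tau'),-K(1-\tau')]$ on $[d^*-2\delta,d^*+2\delta]$.

For small $\tau'$, Taylor's formula at the two maximizers proves the claim when $|d|\le\delta$. When $|d|>\delta$, $\mathcal L(d)$ is bounded away from zero, while $\Gamma^\circ(d^\circ)-\Gamma^\circ(d^\circ+d)-\mathcal L(d)\to0$ uniformly. Any positive dyadic pair close enough to $(\ell^*,0)$ therefore works. ∎

### S2. Comparison with the Mixture

In this section we assume C1, C2 and setting (II). We take $\gamma=1$, or $\gamma=2$ if C3 holds. Put $N=n+m\le2n$.

Let $\mathbb Q_{b,s,g}$ be the law of $N$ independent pairs with the true covariate distribution and conditional density $g(y-s(x^\top b))$. Let $\mathbb Q$ be its mixture over $\Pi$. Under $\mathbb Q$, the density of $Y_t$ given $X_t$ and the past is $q_t$.

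The next lemma is a high-probability resolvability bound in the spirit of Barron (1998). Its geometric discretization and truncated likelihood ratios adapt ideas of Birgé (1987) and Wong and Shen (1995).

**Lemma 3.** *There is a deterministic $H\le Cmr_\gamma$ such that every event $E$ determined by the first $N$ pairs satisfies $\mathbb P(E)\le e^H\mathbb Q(E)+Cn^{-A-1}$.*

*Proof.* Let $\delta=(nR^\gamma)^{-1/(\gamma+1)}$. Then
$$
1/n\le\delta\le1/R,\qquad(\delta R)^\gamma=1/(n\delta),\qquad mr_\gamma=L^3/\delta .
$$

*Step 1: coefficients.* Let $\mathcal V$ consist of $0$ and the numbers $\pm\delta p^{-1/2}(1+\delta)^j$ for $j\ge0$, stopping at the first magnitude above $n$. Round each number away from zero to $\mathcal T$. Then $|\mathcal V|\le CL/\delta$. The half-open cells between consecutive points cover $[-n,n]$, and a cell containing $z$ has length at most $C\delta(|z|+p^{-1/2})$.

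Given $\beta$, round each $\beta_j$ independently to an endpoint $b_j$ of its cell, so that $\mathbb E(b_j\mid\beta)=\beta_j$. The cross terms vanish, and
$$
\mathbb E\{(b-\beta)^\top\Sigma(b-\beta)\mid\beta\}=\sum_j\Sigma_{jj}\mathrm{Var}(b_j\mid\beta)\le C_1\delta^2R^2 .
$$
Call $b$ *good* if the quadratic form is at most $2C_1\delta^2R^2$. Given any $\beta$, this has probability at least $1/2$.

The marginal law $\nu$ of $b$ is exchangeable and supported on $\mathcal V^p$. If $b\in\mathcal V^p$ has $M_b$ distinct rearrangements, then
$$
\nu(b)\le1/M_b,\qquad \Pi(b)\ge\{2|\mathcal T|(p+1)\}^{-|\mathcal V|}/M_b. \tag{S.2}
$$
Hence $\nu(b)\le e^{CL^3/\delta}\Pi(b)$.

*Step 2: link.* On each cell, let $s$ equal the value of $G$ at the left endpoint, rounded to $\mathcal T$. Let $s=0$ elsewhere. Then $\Pi(s)\ge e^{-CL^3/\delta}$. Moreover, $|G(z)-s(z)|\le C\delta(1+|z|)$ on $[-n,n]$, and $|s(z)|\le C(1+|z|)$ everywhere.

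For good $b$ we have $\mathbb E_X(X^\top b)^2\le CR^2$, so $|X^\top b|>n$ has probability at most $C\delta^2R^2$. Therefore $V=G(X^\top\beta)-s(X^\top b)$ satisfies
$$
\mathbb E_XV^2\le CR^2,\qquad \mathbb E_X\min(1,V^2)\le C\delta^2R^2. \tag{S.3}
$$
Choose $M=n^{C_2}$ with $C_2$ so large that $|\epsilon|>M$ and $|V|>M$ each have probability at most $Cn^{-A-2}$, for every $\beta$ and good $b$.

*Step 3: density.* Write $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Put $l_j=\bar f(1+\delta)^{-j}$ for $1\le j\le k$, where $k\le CL/\delta$ is the first index with $l_k\le1/(nM)$. Set $l_{k+1}=0$. The sets $I_j=\{f>l_j\}\cap[-M,M]$ are intervals, and we define
$$
s_0=\sum_{j\le k}(l_j-l_{j+1})\mathbf 1_{I_j}.
$$
On $I_k$ we have $s_0\le f\le(1+\delta)s_0$. Outside $I_k$, $s_0$ vanishes and $f$ has mass at most $C/n$. Thus $\mathrm{Hel}^2(f,s_0)\le\delta^2+C/n$.

Round the heights and endpoints to $\mathcal T$ and add $\{n(1+z^2)\}^{-1}$. This changes $s_0$ by at most $C/n$ in $L_1$. Normalizing at most doubles the Hellinger distance to $f$. We obtain a density $g$ with
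$$
\Pi(g)\ge e^{-CL^3/\delta},\qquad g(z)\ge\frac{c}{n(1+z^2)},\qquad \mathrm{Hel}^2(f,g)\le C(\delta^2+1/n)\le\frac C{n\delta}.
$$

Next, $\mathrm{Hel}^2\{f,f(\cdot+d)\}\le C\min(1,|d|)^\gamma$. For $\gamma=1$ this holds because $f$ has total variation at most $2\bar f$. For $\gamma=2$ it follows from $(\sqrt f)'\in L_2$. By (S.3), Jensen's inequality and the triangle inequality,
$$
\mathbb E_X\mathrm{Hel}^2\{f,g(\cdot+V)\}\le C/(n\delta). \tag{S.4}
$$

*Step 4: change of measure.* Fix $\beta$ and a good $b$. The likelihood ratio of the true law to $\mathbb Q_{b,s,g}$ is $\prod_{i\le N}U_i$, where $U_i=f(\epsilon_i)/g(\epsilon_i+V_i)$. Outside an event of probability $Cn^{-A-1}$, every $U_i$ is at most $e^T$, where $T=C\log n\ge1$. We claim that
$$
u^{1+1/T}\mathbf 1\{u\le e^T\}\le1+(1+1/T)(u-1)+11(\sqrt u-1)^2,\qquad u\ge0 .
$$
For $u\le4$, use $u^{1/T}\le1+(u-1)/T$ and $(u-1)^2\le9(\sqrt u-1)^2$. For $u>4$, the left side is at most $eu\le11(\sqrt u-1)^2$.

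Integrating this inequality against $g(\cdot+V)$ and using (S.4) gives
$$
\mathbb E\big[U_i^{1/T}\mathbf 1\{U_i\le e^T\}\big]\le1+C/(n\delta).
$$
Put $H_1=T\{C/\delta+(A+1)\log n\}\le CL^2/\delta$. By independence and Markov's inequality, $\prod_iU_i\le e^{H_1}$ outside an event of probability $Cn^{-A-1}$. Hence
$$
\mathbb P(E\mid\beta)\le e^{H_1}\mathbb Q_{b,s,g}(E)+Cn^{-A-1}.
$$
Average over the rounding conditioned on $b$ being good, and then over $\beta$. Since $s$ and $g$ do not depend on $\beta$,
$$
\mathbb P(E)\le2e^{H_1}\sum_b\nu(b)\mathbb Q_{b,s,g}(E)+Cn^{-A-1}\le e^{CL^3/\delta}\mathbb Q(E)+Cn^{-A-1}.\qquad∎
$$

Mixtures with small logarithmic regret are known to predict well under other losses (Merhav and Feder, 1998; Hutter, 2003). We need a high-probability version that is sensitive to the distance between two predictors. Testing a forecast through loss differences follows Gopalan et al. (2023).

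**Lemma 4.** *Fix a competitor $\mu$, a number $a\in(0,1/4]$ and at most $|\mathcal T|$ deterministic triples $(w,h,d)$. For each triple, put $\mu_t=\mu_{t,w,h}$ and*
$$
\psi_t(x,y)=\phi_{w,h}(y-\mu(x)-d)-\phi_{w,h}(y-\mu_t(x)).
$$
*Let $\mathbb E_t$ denote expectation given $\beta$, the competitor's randomization and the first $t-1$ pairs. With probability at least $1-Cn^{-A-1}$, every triple satisfies*
$$
\frac1m\sum_{t=n+1}^N\mathbb E_t\psi_t(X_t,Y_t)\le\frac{8a}m\sum_{t=n+1}^N\mathbb E_t\sup_y\psi_t(X_t,y)^2+\frac{Cr_\gamma}a. \tag{S.5}
$$

*Proof.* Condition on the competitor's independent randomization, and set
$$
\xi_t=\psi_t(X_t,Y_t)-\int\psi_t(X_t,y)q_t(y\mid X_t)\,dy .
$$
The integral is nonpositive because $\mu_t$ maximizes (3.1). Thus $\xi_t\ge\psi_t(X_t,Y_t)$. Also, $|\xi_t|\le2\sup_y|\psi_t(X_t,y)|\le2$, so $1+a\xi_t\ge1/2$.

Let $z=|\mathcal T|n^{A+1}$. The product $\prod_t(1+a\xi_t)$ is a function of the data with mean one under $\mathbb Q$. By Markov's inequality, a union bound and Lemma 3, it is at most $e^Hz$ for all triples, with $\mathbb P$-probability at least $1-Cn^{-A-1}$.

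Under $\mathbb P$, the product $\prod_t[(1+a\xi_t)^{-1}/\mathbb E_t\{(1+a\xi_t)^{-1}\}]$ has mean one. It is therefore at most $z$ for all triples, with probability at least $1-n^{-A-1}$. Multiplying the two bounds gives
$$
-\sum_t\log\mathbb E_t\{(1+a\xi_t)^{-1}\}\le H+2\log z\le Cmr_\gamma .
$$
Now use $-\log v\ge1-v$, and $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$. The left side is then at least $\sum_t(a\mathbb E_t\xi_t-2a^2\mathbb E_t\xi_t^2)$. Dividing by $am$ proves (S.5). ∎

### S3. Selection by Validation

Put $\rho=L/\sqrt m$. Since $m\le n$ and $R\ge1$, both $\rho^2$ and $\rho^{4/3}$ are at most $r_2$. The exponent $4/3$ below reflects the cube-root behavior of shortest intervals (Kim and Pollard, 1990).

**Lemma 5.** *Assume C1 and $\rho\le c$. Consider at most $e^{CL^2}$ fixed predictors, including one, $\mu_1$, with $W(\mu_1)\le w_0$. Let $\mu_2$ minimize $\widehat w_D$ among them, where $D$ is a fresh sample of size $m$. With probability at least $1-Cn^{-A-1}$,*
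$$
\Delta(\mu_2)\le\Delta(\mu_1)+C\rho,
$$
*and under C3 also $\Delta(\mu_2)\le(1+\tau)\Delta(\mu_1)+C\rho^{4/3}$.*

*Proof.* Almost surely, the residuals of each predictor have no ties. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $|F_\mu(\widehat w_D(\mu))-(1-\alpha)|\le C\rho$ for all the predictors. Lemma 1 then gives $|\widehat w_D(\mu_1)-W(\mu_1)|\le C\rho$. Since $\widehat w_D(\mu_2)\le\widehat w_D(\mu_1)$, it gives the same bound for $\mu_2$. This proves the first claim.

Let $\delta_1$ be a small constant. If $\Delta(\mu_1)\ge\delta_1$, the second claim follows from the first once $C\rho\le\tau\delta_1$. Otherwise both excess widths are at most $2\delta_1$, and Lemma 2(iii) applies to both predictors. Write $\mathcal R_i=\mathcal R(\mu_i)$. We may assume $\mathcal R_2\ge\mathcal R_1$.

Take $w\in m^{-1}\mathbb Z$ with $w\le\widehat w_D(\mu_1)<w+1/m$. The variable
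$$
Z=\mathbf 1\{2|Y-\mu_1(X)|\le w\}-\mathbf 1\{2|Y-\mu_2(X)|\le w+1/m\}
$$
has nonpositive sample mean on $D$. For a fresh pair, boundedness of $f$ and Lemma 2(i) give
$$
\mathbb EZ^2\le C\{\mathbb E_X\min(1,|\mu_1-\mu_2|)+1/m\}\le C(\mathcal R_2^{1/2}+1/m).
$$
Apply Bernstein's inequality with a union bound over all the predictors and all grid values $w\in[0,w_0+1]$. This yields $\mathbb EZ\le C(\rho\mathcal R_2^{1/4}+\rho^2)$.

On the other hand, $|w-\ell^*|+1/m\le\Delta(\mu_1)+C\rho\le C(\mathcal R_2+\rho)$. Lemma 2(ii) therefore gives
$$
\mathbb EZ\ge\mathcal R_2-\mathcal R_1-\lambda/m-C(\mathcal R_2+\rho)(\mathcal R_2^{1/2}+\rho).
$$
Combining the two bounds,
$$
\mathcal R_2-\mathcal R_1\le C(\rho\mathcal R_2^{1/4}+\rho^2+\mathcal R_2^{3/2}),
$$
where $C$ does not depend on $\delta_1$. For any $\tau'>0$, a small $\delta_1$ and Young's inequality bound the right side by $\tau'\mathcal R_2+C_{\tau'}\rho^{4/3}$. Lemma 2(iii), with a small enough $\tau'$ in place of $\tau$, completes the proof. ∎

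### S4. Proofs of Theorem 3 and Corollary 1

*Reduction to setting (II).* The prior is invariant under permutations of $b$, and $\mu_{\rm De}$ is equivariant, so $\widehat\mu$ is equivariant. In setting (I), permuting all covariates by $\pi$ turns the experiment with coefficient $\beta$ into the one with coefficient $\pi\beta$, and preserves C2. The joint law of $(W(\widehat\mu),W(\mu))$ is thus the same for every $\pi$. We may therefore draw $\pi$ uniformly, which places us in setting (II).

*Proof of Theorem 3(a).* Apply Lemma 4 with $a=\sqrt{r_\gamma}$ and the triples $(w,0,0)$ for positive $w\in\mathcal T$. If $W(\mu)\le w_0$, take the smallest $w\in\mathcal T$ with $w\ge W(\mu)$. Here $\mathbb E_t\psi_t=F_\mu(w)-F_{\mu_t}(w)$, so (S.5) gives an index $t$ with $F_{\mu_t}(w)\ge1-\alpha-C\sqrt{r_\gamma}$.

Either $W(\mu_t)\le w$ or Lemma 1 applies. In both cases $W(\mu_t)\le W(\mu)+C\sqrt{r_\gamma}$. Now apply the first claim of Lemma 5 on $D_2$ and then on $D_3$, conditionally on $\beta$ and the earlier blocks.

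*Proof of Theorem 3(b).* It suffices to obtain a leading factor that tends to one as $\tau\to0$, so assume $\tau\le1/10$. If $\Delta(\mu)$ exceeds a small constant $\delta_2$, part (a) proves the claim once $C\sqrt{r_2}\le\tau\delta_2$. We therefore consider the event $\Delta(\mu)\le\delta_2$.

Take $w,h,d^\circ$ from Lemma 2(iv). They do not depend on $n$, so $w,h\in\mathcal T$ for large $n$. Apply Lemma 4 to the single triple $(w,h,d^\circ-d^*)$, and put $\mu_t'=\mu_t+d^*-d^\circ$. By Lemma 2(iv),
$$
\mathbb E_t\psi_t=\mathbb E_X\Gamma^\circ(d^\circ+d_\mu-d^*)-\mathbb E_X\Gamma^\circ(d^\circ+d_{\mu_t'}-d^*)\ge\frac{\mathcal R(\mu_t')}{1+\tau}-(1+\tau)\mathcal R(\mu).
$$
The function $\phi_{w,h}$ is $h^{-1}$-Lipschitz, so Lemma 2(i) gives
$$
\mathbb E_t\sup_y\psi_t^2\le\mathbb E_X\min\{1,(\mu-\mu_t')^2/h^2\}\le C_3\{\mathcal R(\mu)+\mathcal R(\mu_t')\}.
$$
Choose the constant $a=\min\{1/4,\tau/(8C_3)\}$. Then (S.5) implies
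$$
(1-2\tau)\frac1m\sum_t\mathcal R(\mu_t')\le(1+2\tau)\mathcal R(\mu)+Cr_2 .
$$
Some $t$ therefore satisfies $\mathcal R(\mu_t')\le(1+5\tau)\mathcal R(\mu)+Cr_2$.

Rounding the shift $d^*-d^\circ$ to $\mathcal T$ changes $\mathcal R(\mu_t')$ by at most $\bar f2^{-J}\le r_2$ and produces a member of $\mathcal M$. For small $\delta_2$ and $c$, Lemma 2(iii) bounds its excess width by $(1+\tau)^2(1+5\tau)\Delta(\mu)+Cr_2$. Two applications of the second claim of Lemma 5 now prove (3.2).

In each part the total failure probability is $Cn^{-A-1}\le n^{-A}$. The last assertion of the theorem follows from part (a) and (S.1). ∎

*Proof of Corollary 1(a).* Let $e(x)=\mathrm{Leb}\{C(x)\triangle C^*(x)\}$. Since $\{f\ge\lambda\}=[z_-,z_+]$,
$$
\mathbb E\int_{C(X)\triangle C^*(X)}|f(y-G(X^\top\beta))-\lambda|\,dy=\lambda\{\mathbb E\,\mathrm{Leb}\,C(X)-\ell^*\}-[\mathbb P\{Y\in C(X)\}-(1-\alpha)]\le\lambda\delta_n .
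$$
By C3 and unimodality, $|f(z)-\lambda|\ge c\min(1,|z-z_-|,|z-z_+|)$. The inner integral is thus at least $c\min\{1,e(X)^2\}$.

Let $\mu(x)$ be the smallest median of Lebesgue measure on $C(x)$, or zero if that measure is zero or infinite. This defines a competitor. When $e(x)<\ell^*/2$, the median is within $e(x)$ of the center of $C^*(x)$. Lemma 2(i) gives $\mathbb E\mathcal R(\mu)\le C\delta_n$, so $\Delta(\mu)=O_p(\delta_n)$ by Lemma 2(iii). Now apply Theorem 3(b). ∎

*Proof of Corollary 1(b).* In setting (II), exchangeability of $\beta$ was used only for the first inequality in (S.2). If $\beta$ has at most $k$ nonzero entries, so does its rounding $b$. Hence $M_b\le p^k$ and $\nu(b)\le p^k/M_b$. Lemma 3 then holds with $k\log p$ added to $H$. The proof of Theorem 3 goes through for any rule $\mu$, with $(k\log p)/m$ added to $r_2$. Take $\mu(x)=G(x^\top\beta)+d^*$, for which $\Delta(\mu)=0$. ∎

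### S5. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We perturb well-separated values, as in lower bounds for sequence models (Orlitsky and Suresh, 2015; Liang and Han, 2025). Put
$$
k=\lfloor(nR^2/L)^{1/3}/32\rfloor\ge40,\qquad u=4\sqrt{L/n},\qquad v=1/(10\sqrt n).
$$
For $\omega\in\{0,1\}^k$, let $\beta_j^\omega=3ju+v\omega_j$ for $j\le k$, and let the other entries be zero. Then $\|\beta^\omega\|_2^2\le16k^3u^2\le R^2$, and distinct entries differ by at least $2u$. The condition $R\le n/L$ gives $2ku^2\le1$.

For $\beta=\beta^\omega$, let the competitor be least squares over the rearrangements of $\beta$, with ties broken uniformly. This rule is equivariant. For any $b\ne\beta$, the Gaussian tail bound gives
$$
\mathbb P\{\|\mathbf y-\mathbf Xb\|\le\|\mathbf y-\mathbf X\beta\|\}\le\mathbb Ee^{-\|\mathbf X(b-\beta)\|^2/8}=(1+\|b-\beta\|_2^2/4)^{-n/2}. \tag{S.6}
$$
A rearrangement differs from $\beta$ in $j\le2k$ coordinates, and at most $p^{2j}$ rearrangements do so for each $j$. For each of them, (S.6) is at most $(1+ju^2)^{-n/2}\le e^{-4jL}$. Summing over $j\ge1$ shows that $\beta$ is recovered with probability at least $1-1/n$. In that case $\Delta(\mu)=0$.

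The Varshamov–Gilbert bound gives at least $2^{k/8}$ vectors $\omega$ at mutual Hamming distance at least $k/8$ (Tsybakov, 2009, Chapter 2). The Kullback–Leibler divergences between the corresponding samples of size $5n$ are at most $5nkv^2/2=k/40$. By Fano's inequality, any test among these hypotheses errs at one of them with probability at least
$$
1-\frac{k/40+\log2}{(k/8)\log2}\ge\frac12 .
$$
In the metric $[\mathbb E_X\min\{1,(\mu-\mu')^2\}]^{1/2}$, the corresponding regression functions are separated by at least $c\sqrt{k/n}$. Apply Fano's bound to the test that chooses the one nearest to $\widetilde\mu$. For some $\omega$, with probability at least $1/2$,
$$
\mathbb E_X\min\{1,(\widetilde\mu(X)-X^\top\beta^\omega)^2\}\ge ck/n .
$$
Since $d^*=0$, Lemma 2(i) gives $\Delta(\widetilde\mu)\ge\mathcal R(\widetilde\mu)/\bar f\ge ck/n$, which is the stated bound. ∎

*Proof of Theorem 5.* Let $w=\mathrm{Width}(\widehat C)$. By (S.1), $w-\ell^*=\Delta(\widehat\mu)+O_p(m^{-1/2})$. For every $x$,
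$$
\mathrm{cov}(x)\le\max_d\Gamma(w,d)\le1-\alpha+\bar f(w-\ell^*)_+ .
$$
Also, $\mathbb E_X\mathrm{cov}(X)=F_{\widehat\mu}(w)=1-\alpha+O_p(m^{-1/2})$. The identity $|z|=2z_+-z$ proves the first claim.

The symmetric difference has measure at most $|w-\ell^*|+2\min(\ell^*,|d_{\widehat\mu}-d^*|)$. The second claim follows from Lemma 2(i), Jensen's inequality, $\mathcal R\le\bar f\Delta$ and $\Delta(\widehat\mu)\le w_0$. ∎

## References

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 27–52.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *The Annals of Statistics 15*, 1013–1022.

Cannella, N., A. Teh, Y. Han, and Y. Polyanskiy (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. *arXiv:2602.15136*.

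Das, S., B. Yaghooti, T. A. Kuffner, and S. N. Lahiri (2026). On optimal data splitting for split conformal prediction. *arXiv:2606.31600*.

Fan, Z., L. Guan, Y. Shen, and Y. Wu (2023). Gradient flows for empirical Bayes in high-dimensional linear models. *arXiv:2312.12708*.

Fan, Z., Y. Shen, H. Wang, and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. *arXiv:2608.16771*.

Gopalan, P., L. Hu, M. P. Kim, O. Reingold, and U. Wieder (2023). Loss minimization through the lens of outcome indistinguishability. In *Innovations in Theoretical Computer Science*.

Greenshtein, E. and Y. Ritov (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series 57*, 266–275.

Han, Y., J. Niles-Weed, Y. Shen, and Y. Wu (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. *arXiv:2509.07355*.

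Hutter, M. (2003). Optimality of universal Bayesian sequence prediction for general loss and alphabet. *Journal of Machine Learning Research 4*, 971–1000.

Ignatiadis, N. and S. Kankanala (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. *arXiv:2602.20115*.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics 18*, 191–219.

Le Bars, B. and P. Humbert (2025). On volume minimization in conformal regression. *arXiv:2502.09985*.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*, 1094–1111.

Liang, R., W. Zhu, and R. F. Barber (2024). Conformal prediction after data-dependent model selection. *arXiv:2408.07066*.

Liang, Y. and Y. Han (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. *arXiv:2509.12584*.

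Merhav, N. and M. Feder (1998). Universal prediction. *IEEE Transactions on Information Theory 44*, 2124–2147.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. *arXiv:2611.11909*.

Orlitsky, A. and A. T. Suresh (2015). Competitive distribution estimation: Why is Good–Turing good. In *Advances in Neural Information Processing Systems 28*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*, 812–831.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vovk, V., A. Gammerman, and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

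Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics 23*, 339–362.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*. doi:10.5705/ss.202025.0383.

Yang, Y. and A. K. Kuchibhotla (2025). Selection and aggregation of conformal prediction sets. *Journal of the American Statistical Association 120*, 435–447.

Zhang, X., B. Zhang, and L. He (2026). Split conformal interval length under Huber contamination. *arXiv:2610.15458*.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*, 1401–1422.
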